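# Stability of Polygonal Surface Contacts: Closed-Form Formulae and Size of the Contact Wrench Cone under Pyramidal Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

A foot can keep its contact with the ground only while the wrench it transmits lies in the contact wrench cone. Caron, Pham and Nakamura computed this cone in closed form for a rectangle with a square friction pyramid aligned with its sides. We determine its facets for every convex $n$-gon and every $m$-sided friction pyramid that is uniform over the contact. When the pyramid is square, or the support is rectangular, we obtain explicit yaw-torque bounds with $O(n^2)$, respectively $O(m^2)$, terms. This order is optimal for every polygon. In general there are at most $nm(nm-2n-2m+3)+12$ yaw facets, and for all $n,m\ge3$ some support and pyramid come within $4(n-3)(m-3)$ of this number. Finally, we consider the circular Coulomb cone on any fixed convex polygon. There, $\Theta(1/\varepsilon)$ linear inequalities on the wrench are necessary and sufficient to match the friction coefficient to relative accuracy $\varepsilon$, and the exact yaw bound cannot be expressed by radicals.

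## 1 Introduction

A surface contact carries many individual forces, but they act on a rigid link only through their resultant wrench. The set of admissible resultants is the *contact wrench cone* [2, 3]. Once its inequalities are known, contact stability can be checked on six variables, with no reference to individual forces.

Caron, Pham and Nakamura [1] found these inequalities for a rectangle $[-X,X]\times[-Y,Y]$ under the friction law $|f_i^x|,|f_i^y|\le\mu f_i^z$. The resultant force must obey the same law, the Zero-Moment Point (ZMP) must lie in the rectangle, and the yaw torque must lie between

$$
\begin{aligned}
\tau_{\min}&=-\mu(X+Y)f^z+|Yf^x-\mu\tau^x|+|Xf^y-\mu\tau^y|,\\
\tau_{\max}&=+\mu(X+Y)f^z-|Yf^x+\mu\tau^x|-|Xf^y+\mu\tau^y|.
\end{aligned}\tag{1}
$$

This calculation depends on the decoupling of the $x$ and $y$ directions. Decoupling is generally lost for a partial foothold, for two feet on the same floor, or for a finer friction pyramid.

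In such cases the cone is usually computed numerically, one instance at a time, by the double description method [4]. Analytical results are more limited. Li, Chen, Zhang and Wensing [5] characterize the yaw limits exactly for a support reduced to a line, and deduce a sufficient condition for polygons. De Mont-Marin *et al.* [6] treat arbitrary planar patches without friction. In the language of global optimization, (1) is a sum of two McCormick envelopes [7]. Envelopes of a product of two scalars over a polygon are well studied (see [8]), but the problem here concerns an inner product over a product of two polygons. We are not aware of earlier formulae or sharp facet counts for it.

In this paper, we remove the restrictions of [1] on both the support and the pyramid. We describe all facets for an arbitrary pair of convex polygons, and reduce the description to an explicit formula when either the square pyramid or the rectangular support is kept. We then determine the largest possible number of facets, which is asymptotic to $n^2m^2$ as $n,m\to\infty$, up to an additive error below $4nm$. For the circular friction cone on a fixed polygon, we show that our inequalities give approximations of optimal order, and that no exact yaw formula by radicals exists.

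Section 2 fixes the contact model, and Section 3 reduces the cone to a five-dimensional convex hull. Section 4 gives the formulae and facet counts, Section 5 treats circular friction, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Contact Forces and Contact Wrench

The support is a convex polygon $P\subset\mathbb R^2$ with nonempty interior. It has vertices $p_1,\dots,p_n$ in cyclic order, edge vectors $e_i=p_{i+1}-p_i$, and corresponding outward normals $\nu_i$. Forces $\mathbf f_i$ applied at the vertices produce the wrench $\mathbf W=(f^x,f^y,f^z,\tau^x,\tau^y,\tau^z)$ given by

$$
\mathbf f=\sum_i\mathbf f_i,\qquad \boldsymbol\tau=\sum_i(p_i,0)\wedge\mathbf f_i .
$$

### 2.2 Contact Stability

Friction is described by a compact convex set $F\subset\mathbb R^2$ that has the origin in its interior and is the same at every contact point. A force $\mathbf f_i$ is *admissible* when

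$$
f_i^z\ge0,\qquad (f_i^x,f_i^y)\in f_i^zF .
$$

Coulomb's law corresponds to a disc of radius $\mu$, an $m$-sided pyramid to an $m$-gon, and the model of [1] to $F=[-\mu,\mu]^2$. We allow unloaded vertices. Requiring $f_i^z>0$, as in [1], only removes boundary points of the cone.

**Definition 1 (Contact Wrench Cone).** The contact wrench cone is the set of wrenches produced by admissible forces.

## 3 Surface Contact

For a wrench with $f^z>0$, put

$$
z=\frac{(-\tau^y,\tau^x)}{f^z},\qquad u=\frac{(f^y,-f^x)}{f^z},\qquad \theta=\frac{\tau^z}{f^z}.
$$

Here $z$ is the ZMP, and $u$ is the normalized tangential force turned by a right angle. Let $Q=\{(\varphi^y,-\varphi^x):\varphi\in F\}$ be the friction set turned in the same way, and define

$$
K(P,Q)=\operatorname{conv}\{(p,q,\langle p,q\rangle):p\in P,\ q\in Q\}\subset\mathbb R^5 .
$$

The following is a reformulation of the reduction to vertex forces in [1].

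**Proposition 1.** *A nonzero wrench lies in the contact wrench cone if and only if $f^z>0$ and $(z,u,\theta)\in K(P,Q)$. Admissible forces distributed over $P$ produce no other wrenches.*

*Proof:* if $f^z=0$, all admissible forces vanish. A single admissible force at $p$ with unit normal component has $(z,u,\theta)=(p,q,\langle p,q\rangle)$ for some $q\in Q$. A sum or integral of admissible forces with $f^z=1$ gives an average of such points, which lies in the compact convex set $K(P,Q)$.

Conversely, $(p,q,\langle p,q\rangle)$ is affine in $p$, so each point of $K(P,Q)$ is a convex combination in which only vertices of $P$ occur. It is also affine in $q$, so the terms at one vertex merge into one admissible force. $\Box$

The set $K(P,Q)$ projects onto $P\times Q$. Let $T_{P,Q}(z,u)$ be the largest value of $\theta$ above $(z,u)$. The nonzero wrenches of the cone are then described by

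$$
f^z>0,\qquad u\in Q,\qquad z\in P,\qquad \tau_{\min}\le\tau^z\le\tau_{\max},\tag{2}
$$

where

$$
\tau_{\max}=f^z\,T_{P,Q}(z,u),\qquad
\tau_{\min}=-f^z\,T_{P,-Q}(z,-u)=-f^z\,T_{-P,Q}(-z,u).\tag{3}
$$

It remains to compute $T$. For every invertible diagonal matrix $D$, the definition gives

$$
T_{P,Q}(z,u)=T_{Q,P}(u,z),\qquad T_{DP,Q}(Dz,u)=T_{P,DQ}(z,Du).\tag{4}
$$

In particular, support and friction play interchangeable roles.

## 4 Wrench Cone for Polygonal Surfaces

### 4.1 Arbitrary Friction Pyramids

Let $Q$ have vertices $q_1,\dots,q_m$. For $b\in\mathbb R^2$, set

$$
H_j(b)=\max_i\,\langle p_i,q_j-b\rangle ,
$$

and let $\pi_j$ be a vertex of $P$ attaining this maximum. The function $H_j$ is piecewise affine, with creases along the $n$ rays $q_j-\mathbb R_+\nu_i$.

Given a triple $\Delta\subset\{1,\dots,m\}$, let $\alpha_j(u)$, $j\in\Delta$, be the barycentric coordinates of $u$ with respect to the three corresponding vertices of $Q$. Put

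$$
L_\Delta(b,u)=\sum_{j\in\Delta}\alpha_j(u)H_j(b).
$$

**Definition 2 (Pivot).** Suppose that $L_\Delta(b,q_r)\ge H_r(b)$ for all $r$, and let $J\supseteq\Delta$ be the set of indices where equality holds. The pair $(b,\Delta)$ is a *pivot* of $(P,Q)$ if the following vectors span $\mathbb R^2$:

- the edges $e_i$ such that $b\in q_j-\mathbb R_+\nu_i$ for some $j\in J$;
- the vectors $w_r=\pi_r-\sum_{j\in\Delta}\alpha_j(q_r)\pi_j$ for $r\in J\setminus\Delta$.

Each of these vectors comes with a linear equation for $b$, respectively

$$
\langle e_i,b\rangle=\langle e_i,q_j\rangle
\quad\text{and}\quad
\langle w_r,b\rangle=\langle\pi_r,q_r\rangle-\sum_{j\in\Delta}\alpha_j(q_r)\langle\pi_j,q_j\rangle .
$$

Hence there are finitely many pivots, and each solves a $2\times2$ system built from the vertices of the two polygons.

**Proposition 2.** *For every convex $n$-gon and every $m$-sided friction pyramid, the contact wrench cone is given by (2)–(3) with*

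$$
T_{P,Q}(z,u)=\min_{(b,\Delta)\ \mathrm{pivot}}\big\{\langle b,z\rangle+L_\Delta(b,u)\big\}.
$$

*Its facets are exactly the $m$ friction inequalities, the $n$ ZMP inequalities, and the distinct yaw inequalities supplied by the pivots of $(P,Q)$ and of $(P,-Q)$.*

The proof is in Appendix A. It also shows that Definition 2 does not depend on the choice of the $\pi_j$.

### 4.2 Square Pyramids and Rectangular Supports

When one of the two polygons is a square, the tests of Definition 2 can be avoided. Let $R$ be a convex polygon with $k$ vertices, and let $h_R(\eta)=\max_{p\in R}\langle p,\eta\rangle$. Define four coefficients by

$$
(c_0,c_1,c_2,c_3)(b)=\frac14\sum_{\sigma\in\{\pm1\}^2}(1,\sigma_1,\sigma_2,\sigma_1\sigma_2)\,h_R(\sigma-b).
$$

Draw the $4k$ rays $\sigma-\mathbb R_+\nu$, where $\sigma\in\{\pm1\}^2$ and $\nu$ is an outward edge normal of $R$. Call a point a *node* if it lies on two nonparallel rays. In particular, the four points $\sigma$ are nodes.

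Let $B(R)$ consist of the nodes together with the points

$$
\frac{c_3(b'')\,b'-c_3(b')\,b''}{c_3(b'')-c_3(b')},\tag{5}
$$

where $b',b''$ are consecutive nodes on a ray and $c_3(b')c_3(b'')<0$. Each ray carries at most $3k+1$ nodes, so $B(R)$ has $O(k^2)$ elements. Neither $B(R)$ nor the coefficients depend on the wrench.

**Proposition 3.** *(a) Let $P$ be any convex polygon and $F=[-\mu,\mu]^2$. With $R=P$, the cone is given by (2), where*

$$
\begin{aligned}
\tau_{\max}&=\min_{b\in B(R)}\big\{c_1f^y-c_2f^x+G_b\big\},\\
\tau_{\min}&=\max_{b\in B(R)}\big\{c_1f^y-c_2f^x-G_b\big\},\\
G_b&=\mu(c_0+|c_3|)f^z+\mu(b_2\tau^x-b_1\tau^y)-\big|\,|c_3|f^y+c_3f^x\big| .
\end{aligned}
$$

*(b) Let $P=[-X,X]\times[-Y,Y]$ and let $F$ be any friction polygon. With $R=\operatorname{diag}(X,Y)\,Q$, the cone is given by (2), where*

$$
\begin{aligned}
\tau_{\max}&=\min_{b\in B(R)}\big\{c_2\tau^x/Y-c_1\tau^y/X+G_b\big\},\\
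\tau_{\min}&=\max_{b\in B(R)}\big\{c_2\tau^x/Y-c_1\tau^y/X-G_b\big\},\\
G_b&=(c_0+|c_3|)f^z+b_1Xf^y-b_2Yf^x-\big|\,|c_3|\tau^y/X+c_3\tau^x/Y\big| .
\end{aligned}
$$

*In both cases, if $R$ is symmetric about both coordinate axes, the points (5) may be replaced by $(\pm1,0)$ and $(0,\pm1)$.*

The proof is in Appendix A.

To recover the result of [1], apply (a) to the rectangle. The only nodes are $b\in\{\pm1\}^2$, where $(c_0,c_1,c_2,c_3)=(X+Y,-b_1X,-b_2Y,0)$. Optimizing over the two signs gives (1).

For a case that (1) does not cover, take the support $|x|+|y|\le\rho$ with the same pyramid. There are nine nodes: the origin, $(\pm1,\pm1)$, $(\pm2,0)$ and $(0,\pm2)$. Keeping only the pivots gives

$$
\begin{aligned}
\tau_{\max}=\min\big\{\,&\mu\rho f^z,\quad 2\mu\rho f^z-|\rho f^x+2\mu\tau^x|,\quad 2\mu\rho f^z-|\rho f^y+2\mu\tau^y|,\\
&2\mu\rho f^z-|\rho f^x+\mu\tau^x|-|\rho f^y+\mu\tau^y|\,\big\}.
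\end{aligned}
$$

Thus turning a square foot by $45^\circ$ relative to its pyramid raises the number of yaw facets from 8 to 18.

### 4.3 Number of Facets

Let $N(P,Q)$ be the number of facets whose inequality involves $\tau^z$, so that the cone has $N(P,Q)+n+m$ facets. Put

$$
U(n,m)=nm\,(nm-2n-2m+3)+12 .
$$

**Proposition 4.** *Let $n,m\ge3$ and $r=\max(n,m)$. Every convex $n$-gon and every $m$-sided friction pyramid satisfy*

$$
\tfrac12(r-2)(r-4)\le N(P,Q)\le U(n,m).
$$

*Moreover, there are an $n$-gon and an $m$-sided pyramid with*

$$
N(P,Q)\ge U(n,m)-4(n-3)(m-3).
$$

The proof is in Appendix B.

With a square pyramid, every $n$-gon has between $(n-2)(n-4)/2$ and $8n^2-20n+12$ yaw facets. The same bounds, with $m$ in place of $n$, hold for a rectangle with any pyramid. The length of the formulae in Proposition 3 is therefore optimal up to a constant factor for each polygon.

The upper bound $U(n,m)$ is attained when $n=3$ or $m=3$. In the other cases we do not determine the exact maximum. The nearly extremal pyramids that we construct are not regular.

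## 5 Circular Friction Cones

Fix a convex $n$-gon $P$, and let $\mathcal C_\mu$ be its wrench cone when $F$ is the disc of radius $\mu$. An inscribed square pyramid loses a factor $\sqrt2$ of friction in some directions. Finer pyramids reduce this loss at an optimal rate, even when compared with polyhedral cones that do not come from any pyramid.

**Proposition 5.** *For fixed $P$ and $\mu>0$, the least number of facets of a polyhedral cone $\mathcal C\subset\mathbb R^6$ with*

$$
\mathcal C_{(1-\varepsilon)\mu}\subseteq\mathcal C\subseteq\mathcal C_\mu
$$

*is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$. This order is achieved by the wrench cone of an inscribed regular pyramid with $\lceil\pi/\sqrt{2\varepsilon}\,\rceil$ sides.*

One might hope to avoid approximation by allowing square roots in a formula like (1). This is impossible for every polygon, the rectangle included.

**Proposition 6.** *For every convex polygon $P$ with circular friction, there is a nonempty open set of values of $(f^x,f^y,f^z,\tau^x,\tau^y)$ on which $\tau_{\max}$ is an algebraic function of degree $12$ with non-solvable Galois group over $\mathbb C(f^x,f^y,f^z,\tau^x,\tau^y)$. Consequently, $\tau_{\max}$ is not given by any finite expression built from these variables and real constants using arithmetic operations, root extractions, absolute values, minima, maxima and sign tests.*

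Both propositions are proved in Appendix C. The obstruction appears when exactly three vertices are loaded, so that the boundary of the cone is a three-point limit surface in the sense of [11]. Bajaj [12] proved an impossibility result of this kind for the Fermat–Weber problem. Here the points are fixed arbitrarily and only the load varies.

## 6 Conclusion

We have extended the wrench cone of [1] to all convex polygonal supports and all uniform friction pyramids. With a square pyramid or a rectangular support, the yaw bounds have explicit formulae whose quadratic length is unavoidable. In general, the largest number of yaw facets is $n^2m^2-2nm(n+m)+O(nm)$. Under circular friction on a fixed polygon, the yaw bound has no formula by radicals, while regular pyramids reach accuracy $\varepsilon$ with the optimal order of $1/\varepsilon$ inequalities.

## Appendix A. Calculation of the Wrench Cone

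### A.1 Proof of Proposition 2

By bilinearity, $K=K(P,Q)$ is the convex hull of the $nm$ points $(p_i,q_j,\langle p_i,q_j\rangle)$. Its facets correspond to those of the cone.

The facets of $P\times Q$ are the $n+m$ products of one polygon with an edge of the other, and $\langle p,q\rangle$ is affine on none of them. Hence $K$ has dimension five, and its facets not involving $\theta$ are exactly the $n+m$ preimages of these products.

An upper bound on $\theta$ has the form

$$
\theta\le\langle b,z\rangle+\ell(u),\qquad \ell\text{ affine}.\tag{6}
$$

It is valid on $K$ if and only if $\ell(q_j)\ge H_j(b)$ for all $j$. Suppose it is valid, and let $J$ be the set of indices with equality. Then (6) is tight at $(p_i,q_j)$ exactly when $j\in J$ and $p_i$ attains $H_j(b)$.

The inequality defines a facet if and only if the tight pairs affinely span $\mathbb R^4$. Equivalently, the system

$$
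\langle\beta,p_i\rangle+g(q_j)=0\quad\text{for all tight }(p_i,q_j),\tag{7}
$$

in a vector $\beta$ and an affine function $g$, has only the zero solution.

If $|J|\le2$, there is a nonzero solution with $\beta=0$. Otherwise choose a triple $\Delta\subseteq J$, so that $\ell=L_\Delta(b,\cdot)$. The equations (7) fall into three groups.

- Those at $(\pi_j,q_j)$, $j\in\Delta$, say that $g=-\sum_{j\in\Delta}\langle\beta,\pi_j\rangle\alpha_j$.
- Those at $(\pi_r,q_r)$, $r\in J\setminus\Delta$, then say that $\beta\perp w_r$.
- The others say that, for each $j\in J$, the function $\langle\beta,\cdot\rangle$ is constant on the face of $P$ attaining $H_j(b)$. The edges of that face are the $e_i$ with $b\in q_j-\mathbb R_+\nu_i$.

Thus (7) has only the zero solution exactly when $(b,\Delta)$ is a pivot. The function $T_{P,Q}$ is the minimum of the right-hand sides of the upper facets, and the lower facets follow from (3). $\Box$

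### A.2 Proof of Proposition 3

Let $\Sigma=[-1,1]^2$. We show that, for $w\in R$ and $v\in\Sigma$,

$$
T_{R,\Sigma}(w,v)=\min_{b\in B(R)}\Big\{\langle b,w\rangle+c_0+|c_3|+c_1v_1+c_2v_2-\big|\,|c_3|v_1-c_3v_2\big|\Big\}.\tag{8}
$$

Part (a) follows from (3), (8) and $T_{P,\mu\Sigma}(z,u)=\mu T_{P,\Sigma}(z,u/\mu)$. Part (b) follows in the same way, since (4) gives $T_{D\Sigma,Q}(z,u)=T_{DQ,\Sigma}(Du,D^{-1}z)$ for $D=\operatorname{diag}(X,Y)$.

**Validity.** At a corner $\sigma$ of $\Sigma$,

$$
H_\sigma(b)=h_R(\sigma-b)=c_0+c_1\sigma_1+c_2\sigma_2+c_3\sigma_1\sigma_2 .
$$

Write $c_3=s|c_3|$ with $s=\pm1$, and set

$$
\ell_\pm(v)=c_0+|c_3|+c_1v_1+c_2v_2\pm(|c_3|v_1-c_3v_2).
$$

Then

$$
\ell_\pm(\sigma)-H_\sigma(b)=|c_3|(1\pm\sigma_1)(1\mp s\sigma_2)\ge0 .
$$

Hence every term of (8) is an upper bound on $T_{R,\Sigma}$, whatever the point $b$.

If $\Delta$ omits the corner $\sigma$, then $L_\Delta(b,\sigma)-H_\sigma(b)=-4c_3\sigma_1\sigma_2$. Whenever this is nonnegative, $L_\Delta(b,\cdot)$ is one of $\ell_\pm$. By Proposition 2, it remains to show that $b\in B(R)$ for every pivot $(b,\Delta)$.

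**Location of the pivots.** Suppose that $b$ is not a node. Then all edge vectors in Definition 2 are parallel, and there is at most one vector $w_r$. For these to span the plane, $b$ must lie on a ray with some direction $-\nu$, and we must have $c_3(b)=0$ and $\langle w_r,\nu\rangle\ne0$.

Near a non-node point of this ray, each $H_\sigma$ coincides along the ray with $\langle\pi_\sigma,\sigma-\cdot\,\rangle$, because any tied vertices differ by an edge orthogonal to $\nu$. So $c_3$ is affine between consecutive nodes and beyond the last node. Its derivative at $b$ along the ray is $\pm\frac14\langle w_r,\nu\rangle\ne0$.

Since $h_R$ is Lipschitz, $c_3$ is bounded, and is therefore constant beyond the last node. Hence $b$ lies between two consecutive nodes at which $c_3$ has strictly opposite signs, and it is given by (5). This proves (8).

**The symmetric case.** If $R$ is symmetric about both axes, $c_3$ is odd in each of $b_1,b_2$. For $b_1,b_2\ge0$,

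$$
4c_3=h_R(x,y)+h_R(x',y')-h_R(x,y')-h_R(x',y),
$$

where $x=|1-b_1|\le x'=1+b_1$ and $y=|1-b_2|\le y'=1+b_2$.

In the positive quadrant, $h_R(x,y)=y\,\phi(x/y)$ with $\phi$ convex, so the right derivative $\partial_xh_R=\phi'(x/y)$ is nonincreasing in $y$. Thus $c_3\le0$ for $b_1,b_2\ge0$. By oddness, $c_3$ keeps a weak sign in each quadrant, so every point (5) lies on an axis.

Such a point also lies on the mirror image of its ray in that axis. It would therefore be a node unless its ray is parallel to an axis. In that case it is one of $(\pm1,0)$, $(0,\pm1)$. $\Box$

## Appendix B. Proof of Proposition 4

### B.1 Lower Bound for All Polygons

By (4), we may assume $r=n\ge4$. Let $q_1q_2$ be an edge of $Q$, and put $d=q_2-q_1$. Take two normals of $P$ lying strictly on the same side of the line $\mathbb Rd$. They can be labelled $\nu_i,\nu_k$ so that $d=s'\nu_k-s\nu_i$ with $s,s'>0$. Set

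$$
b=q_1-s\nu_i=q_2-s'\nu_k .
$$

All other vertices of $Q$ lie strictly on one side of the line $q_1q_2$. So there is an affine function $\ell$ with $\ell(q_j)\ge H_j(b)$ for all $j$, and with equality for $j=1,2$ and some third index. This gives a pivot, since $e_i$ and $e_k$ are independent. Different pairs of normals give different points $b$, hence different facets.

At most two normals are parallel to $d$. If the two sides of $\mathbb Rd$ contain $n_1$ and $n_2$ normals, the number of upper facets is at least

$$
\binom{n_1}2+\binom{n_2}2\ge\frac{(n-2)(n-4)}4 .
$$

The same argument for $-Q$ counts the lower facets.

### B.2 Upper Bound

The upper facets of $K$ project to the cells of a subdivision of $P\times Q$, and so do the lower facets. This correspondence is standard [13], and it is used to count facets over products of simplices in [10]. Each subdivision can be refined to a triangulation without new vertices [13]. Call these triangulations $\mathcal T^+$ and $\mathcal T^-$.

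**A counting formula.** Let $\mathcal T$ be a triangulation, without new vertices, of a 4-polytope with $V$ vertices. If $\mathcal T$ has $E$ boundary edges and $E^\circ$ interior edges, its number of 4-simplices is

$$
|\mathcal T|=2E^\circ+E-3V+6.\tag{9}
$$

Indeed, by Euler's relation the boundary has $E-V$ tetrahedra. Coning it off gives a simplicial 4-sphere with $f_0=V+1$, $f_1=E+E^\circ+V$ and $f_4=|\mathcal T|+E-V$. The Dehn–Sommerville relation $f_4=2f_1-6f_0+12$ for simplicial 4-spheres [14] yields (9).

We also have $|\mathcal T|\ge V-4$, because the simplices can be ordered so that each shares a tetrahedron with an earlier one.

**Counting simplices.** The 2-faces of $P\times Q$ are $nm$ quadrilaterals, $m$ *rows* $P\times\{q_j\}$, and $n$ *columns* $\{p_i\}\times Q$. Put

$$
\chi=m(n-3)+n(m-3).
$$

Each of $\mathcal T^\pm$ has exactly $3nm+\chi$ edges within these 2-faces. They are the $2nm$ edges of the product, one diagonal in each quadrilateral, and $\chi$ diagonals in the rows and columns.

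Call a pair of vertices *long* if it lies in no 2-face. Its projections to $P$ and $Q$ are either an edge and a diagonal, or two diagonals.

- There are $nm(n+m-6)$ pairs of the first kind. Their midpoints lie in the relative interior of a facet of $P\times Q$.
- There are $nm(n-3)(m-3)/2$ pairs of the second kind. Their midpoints lie in the interior of $P\times Q$.

No long pair is an edge of both triangulations. If it were, the upper and lower envelopes of $K$ would agree at its midpoint. Their difference is concave and nonnegative, so it would vanish on a whole facet of $P\times Q$. Then $\langle p,q\rangle$ would be affine on that facet, which is false.

Adding (9) for the two triangulations gives

$$
\begin{aligned}
|\mathcal T^+|+|\mathcal T^-|&\le nm(n-3)(m-3)+nm(n+m-6)+2(3nm+\chi)-6nm+12\\
&=U(n,m)+2\chi,
\end{aligned}\tag{10}
$$

with equality if every long pair is an edge of one of them.

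**From simplices to cells.** Define the *excess* of a cell as the number of simplices it contains, minus one. For a cell with $V$ vertices, the excess is at least $V-5$, which is the dimension of the space of affine dependencies among its vertices.

Since $\langle p,q\rangle$ is affine on each row and column, each of them lies in some cell of each subdivision. A cell contains at most one row, because tightness of (6) on row $j$ forces $b=q_j$. The same holds for columns, and for lower cells.

A row supplies $n-3$ independent dependencies, and a column supplies $m-3$. If a cell contains both, the two spaces meet trivially, since the row and column share only one vertex. The total excess of each subdivision is therefore at least $\chi$. Subtracting from (10) gives $N(P,Q)\le U(n,m)$.

### B.3 Nearly Extremal Polygons

Choose algebraically independent reals $s_1<\dots<s_n$ and $t_1<\dots<t_m$. Let $P$ have vertices $(s_i,s_i^2)$, and let $Q_\delta$ have vertices $(t_j,\delta t_j^2)$, where $\delta>0$. Translating $Q_\delta$ changes $K$ by an affine isomorphism, so we may put the origin in its interior afterwards.

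After rescaling one coordinate, $K(P,Q_\delta)$ is the convex hull of the points $(s_i,s_i^2,t_j,t_j^2,s_it_j+\delta s_i^2t_j^2)$. As $\delta\to0$, it converges to

$$
K_0=\operatorname{conv}\{(s_i,s_i^2,t_j,t_j^2,s_it_j)\}.
$$

The polytope $K_0$ lies over $P\times Q_1$. Its height $st$ is bilinear and is affine on no facet of this product. So $K_0$ has dimension five, it has exactly $n+m$ facets not involving the height, and the proof of (10) applies to it.

For small $\delta$, $K(P,Q_\delta)$ has at least as many facets as $K_0$. Indeed, the polars about a common interior point converge, and a limit of polytopes with at most $k$ vertices has at most $k$ vertices.

It therefore suffices to count the cells of the two subdivisions given by $K_0$. The vertex set of a cell is the zero set, on the grid $\{(s_i,t_j)\}$, of a quadratic polynomial that is nonnegative on the grid. Its $st$-coefficient can be normalized to $+1$ for one subdivision and to $-1$ for the other.

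**All long pairs occur.** By algebraic independence, a line not parallel to an axis contains at most two grid points. The square of its equation exposes these two points as an edge of $K_0$. This is the classical neighborliness of the Veronese embedding; compare [9, Example 3.7].

In particular, every long pair is an edge of $K_0$. It lies over at most one facet of $P\times Q_1$, so it is an edge of some cell, and hence of one triangulation. Equality therefore holds in (10).

**Cells with three points in a row or column.** Take the coefficient $+1$; the other case follows by replacing $s$ with $-s$. A polynomial with three zeros in row $j$ has the form

$$
(t-t_j)(s-\gamma t-\gamma').
$$

It is nonnegative on the grid exactly when $\gamma t_l+\gamma'\le s_1$ for $l>j$ and $\gamma t_l+\gamma'\ge s_n$ for $l<j$. To define a cell, it needs at least two zeros outside the row.

- If $1<j<m$, then $\gamma<0$, and these zeros must be $(s_1,t_{j+1})$ and $(s_n,t_{j-1})$. This gives exactly one cell. It is a twofold pyramid over an $n$-gon and has excess $n-3$.
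- If $j=1$ or $j=m$, the polynomial must be $(t-t_1)(s-s_1)$ or $(t-t_m)(s-s_n)$, respectively. The cell is the convex hull of a row and a column. In (9) it has $V=n+m-1$, $E^\circ=0$ and $E=(2n-3)+(2m-3)+(n-1)(m-1)$. So it contains $(n-2)(m-2)$ simplices.

Columns are treated symmetrically, and the two extreme columns give the same two cells as the extreme rows. In each subdivision, these cells have total excess

$$
(m-2)(n-3)+(n-2)(m-3)+2\big[(n-2)(m-2)-1\big]=\chi+2(n-3)(m-3).\tag{11}
$$

**All other cells are simplices.** Otherwise, six grid points with at most two in each row and column would lie on a conic. No three of them are collinear. By algebraic independence, the $6\times6$ determinant expressing that they lie on a conic would vanish identically in the $s_i,t_j$.

Suppose one of the six points has a coordinate shared with none of the others. Varying that coordinate shows that the unique conic through the other five contains a line. This is impossible, since no three of those five are collinear.

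In the remaining case, the six points are, after relabelling, the $(s_i,t_j)$ with $i\ne j$ in $\{1,2,3\}$. Substitute $(s_1,s_2,s_3)=(0,1,2)$ and $(t_1,t_2,t_3)=(2,0,1)$. Three points then lie on the line $t=s$. The other three, $(0,1),(1,2),(2,0)$, are off this line and are not collinear. No conic contains all six, a contradiction.

Subtracting twice (11) from (10), we find that $K_0$ has exactly $U(n,m)-4(n-3)(m-3)$ facets involving the height. $\Box$

## Appendix C. Proofs for Circular Friction

By scaling the tangential forces, we may assume $\mu=1$. We write $\xi^\perp$ for $\xi$ turned by a right angle.

### C.1 A Region with Three Loaded Vertices

For $a\in\mathbb R^2$, lift each vertex $p_i$ to the height $d_i=\|p_i-a\|$. Four lifted vertices are coplanar when $\sum_i\gamma_i\|p_i-a\|=0$, where $\gamma$ is the affine dependency of the four vertices. This function of $a$ is analytic away from the vertices. It is not identically zero, since it is not differentiable at them.

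So we can choose $a$, not a vertex, for which no four lifted vertices are coplanar. Take an upper triangle of their convex hull and relabel its vertices $p_1,p_2,p_3$. The affine function $\ell_a$ that interpolates $d_1,d_2,d_3$ strictly exceeds $d_i$ at all other vertices. This remains true for nearby $a$.

For $p\in P$ and $\|q\|\le1$, convexity of the norm gives

$$
\langle p,q\rangle\le\|p-a\|+\langle a,q\rangle\le\ell_a(p)+\langle a,q\rangle .
$$

Equality holds at the three pairs $(p_i,\xi_i)$, where $\xi_i=(p_i-a)/d_i$.

From now on $i\in\{1,2,3\}$. Give these pairs normal loads $\lambda_i>0$. The loads are related to $(f^z,\tau^x,\tau^y)$ by a fixed linear bijection. Writing $v=(f^y,-f^x)$, we obtain

$$
v=\sum_i\lambda_i\xi_i,\qquad
\tau_{\max}=\Theta:=\sum_i\lambda_i\langle p_i,\xi_i\rangle=\sum_i\lambda_id_i+\langle a,v\rangle.\tag{12}
$$

The matrix

$$
\frac{\partial v}{\partial a}=-\sum_i\frac{\lambda_i}{d_i}\,\xi_i^\perp(\xi_i^\perp)^\top\tag{13}
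$$

is negative definite, because the $p_i$ are not collinear. Hence (12) gives $\tau_{\max}$ as an analytic function on an open set $\Omega$ of values of $(\lambda,v)$. We may choose $\Omega$ to meet $f^z=1$. Differentiating (12) gives

$$
\frac{\partial\Theta}{\partial\lambda_i}=d_i,\qquad \nabla_v\Theta=a.\tag{14}
$$

In particular, the Hessian of $\Theta$ in $v$ is the inverse of (13), so it is negative definite.

### C.2 Proof of Proposition 5

The inscribed regular $m$-gon contains the disc of radius $\cos(\pi/m)\ge1-\pi^2/(2m^2)$. For the stated value of $m$, this radius is at least $1-\varepsilon$. By Proposition 4, the resulting cone has at most $U(n,m)+n+m\le n^2m^2=O(n^2/\varepsilon)$ facets.

For the lower bound, set $f^z=1$. By C.1, we can fix $z$ and a closed disc $\mathcal D$ such that $T(u)=T_{P,Q}(z,u)$ is smooth near $\mathcal D$, with Hessian at most $-cI$ for some $c>0$. The yaw bound for the coefficient $1-\varepsilon$ is $(1-\varepsilon)T(u/(1-\varepsilon))$. For small $\varepsilon$, it is at least $T(u)-C\varepsilon$ on $\mathcal D$, where $C$ is a constant.

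Let $\mathcal C$ satisfy the two inclusions and have $k$ facets. Its upper yaw bound on $\mathcal D$ is a minimum of at most $k$ affine functions, and it lies between $T-C\varepsilon$ and $T$. Suppose one of these functions, $A$, attains the minimum at both $u$ and $u'$. At their midpoint $\bar u$,

$$
T(\bar u)-C\varepsilon\le A(\bar u)\le\frac{T(u)+T(u')}2\le T(\bar u)-\frac c8\|u-u'\|^2 .
$$

So each affine function attains the minimum on a set of diameter $O(\sqrt\varepsilon)$, hence of area $O(\varepsilon)$. These sets cover $\mathcal D$, so $k\ge c'/\varepsilon$ for some $c'>0$. $\Box$

### C.3 Proof of Proposition 6

Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^2$, and consider the smooth surface

$$
S=\{(a,d_1,d_2,d_3)\in\mathbb C^2\times(\mathbb C^*)^3:\ d_i^2=\langle p_i-a,p_i-a\rangle\}.
$$

The three quadratics split into six pairwise nonproportional linear factors. They are therefore independent modulo squares, and $S$ is irreducible. At every point of $S$, the $\xi_i$ are not all parallel, so they determine that point.

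By C.1, the map

$$
\Phi:S\times\mathbb C^3\to\mathbb C^5,\qquad (s,\lambda)\mapsto\Big(\lambda,\sum_i\lambda_i\xi_i\Big)
$$

is dominant, hence generically finite.

Partial derivatives of an algebraic function belong to the field that it generates over $\mathbb C(\lambda,v)$. By (14), the function field of $S\times\mathbb C^3$ is therefore $\mathbb C(\lambda,v)(\Theta)$. The degree of $\Theta$ is thus the number of points in a general fibre of $\Phi$, and its Galois group is the monodromy group of $\Phi$ [16].

**Step 1: a general fibre is a set of critical points.** Fix a general $(\lambda,v)$ and consider the curve

$$
\Gamma=\Big\{(\xi_1,\xi_2,\xi_3):\ \langle\xi_i,\xi_i\rangle=1,\ \sum_i\lambda_i\xi_i=v\Big\}.
$$

On $\Gamma$ the $\xi_i$ are never all parallel, since that would force $\langle v,v\rangle=(\lambda_1\pm\lambda_2\pm\lambda_3)^2$. So $\Gamma$ is smooth. Its tangent vectors are the triples $(\phi_i\xi_i^\perp)$ with $\sum_i\lambda_i\phi_i\xi_i^\perp=0$.

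By Lagrange multipliers, a point of $\Gamma$ is critical for $\Theta=\sum_i\lambda_i\langle p_i,\xi_i\rangle$ exactly when $p_i-a=d_i\xi_i$ for some $a$ and $d_i$. These are then unique.

If $d_1=0$, then $a=p_1$, and $\xi_2,\xi_3$ are fixed up to sign. The condition $\langle\xi_1,\xi_1\rangle=1$ then imposes a nontrivial equation on $(\lambda,v)$, which we may exclude. The same applies to $d_2$ and $d_3$. The critical points thus correspond bijectively to the fibre of $\Phi$.

They are also nondegenerate. Along a nonzero tangent vector, the second derivative of $\Theta$ is $-\sum_i\lambda_id_i\phi_i^2$. If this vanishes, the linear form $\psi\mapsto\sum_i\lambda_id_i\phi_i\psi_i$ vanishes on the tangent line. Then $d_i\phi_i=\langle\beta,\xi_i^\perp\rangle$ for some $\beta\ne0$, and $\beta$ lies in the kernel of (13). This is excluded, because a general $(\lambda,v)$ is a regular value of $\Phi$.

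**Step 2: there are twelve critical points.** The curve $\Gamma$ is the configuration curve of a four-bar linkage, and we use its classical cubic model [15].

For $w\in\mathbb C^2$, write $w^\pm=w_1\pm\sqrt{-1}\,w_2$. Put $\zeta_i=\xi_i^+$, so that $\xi_i^-=1/\zeta_i$. Then

$$
\sum_i\lambda_i\zeta_i=v^+,\qquad \sum_i\frac{\lambda_i}{\zeta_i}=v^-,\qquad
\Theta=\frac12\sum_i\lambda_i\Big(p_i^-\zeta_i+\frac{p_i^+}{\zeta_i}\Big).
$$

Set $\zeta_i=v^+Z_i/A$, where $A=\sum_i\lambda_iZ_i$. This identifies $\Gamma$ with the part $Z_1Z_2Z_3\ne0$ of the projective cubic

$$
A\,(\lambda_1Z_2Z_3+\lambda_2Z_1Z_3+\lambda_3Z_1Z_2)=v^+v^-Z_1Z_2Z_3 .
$$

Each of the lines $Z_i=0$ and $A=0$ meets the cubic in three distinct points, hence transversally and at smooth points. So the cubic is smooth and has genus one. It has six points outside $\Gamma$, which are of two types up to permutation of the indices.

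- At $[0:0:1]$, the functions $\zeta_1,\zeta_2$ have simple zeros, while $\zeta_3$ is finite and nonzero. As $\lambda_1/\zeta_1+\lambda_2/\zeta_2$ stays bounded, $\Theta=\frac12\lambda_1(p_1^+-p_2^+)/\zeta_1+O(1)$.
- At $[\lambda_2:-\lambda_1:0]$, the functions $\zeta_1,\zeta_2$ have simple poles, while $\zeta_3$ is finite and nonzero. As $\lambda_1\zeta_1+\lambda_2\zeta_2$ stays bounded, $\Theta=\frac12\lambda_1(p_1^--p_2^-)\zeta_1+O(1)$.

Since the $p_i$ are real and distinct, $\Theta$ has a simple pole at each of the six points. Hence $\mathrm d\Theta$ has six double poles and, the genus being one, twelve zeros. They all lie in $\Gamma$ and are simple by Step 1. So $\Theta$ has degree $12$.

**Step 3: the group is doubly transitive.** We follow the incidence method of [16]. Restrict $\Phi$ over a dense Zariski open set where it is an unramified covering. Let $\mathcal Y$ be the variety of ordered pairs of distinct points in the same fibre. Double transitivity is equivalent to irreducibility of $\mathcal Y$.

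A point of $\mathcal Y$ is a triple $(s,s',\lambda)$ with $M(s,s')\lambda=0$, where $M$ is the $2\times3$ matrix with columns $\xi_i'-\xi_i$. The part of $\mathcal Y$ where $M$ has rank two is open in a line bundle over an open subset of the irreducible variety $S\times S$. It suffices to show that this part is dense in $\mathcal Y$.

We claim that, for general $s$, only finitely many $s'$ give $\operatorname{rank}M\le1$. In the coordinates $w^\pm$, column $i$ of $M$ is

$$
(\zeta_i'-\zeta_i)\big(1,\,-1/(\zeta_i\zeta_i')\big).
$$

So if $s'\ne s$ and the rank is at most one, there are a nonempty set $I$ and a number $\kappa\ne0$ such that $\zeta_i'=\kappa/\zeta_i$ for $i\in I$, and $\zeta_i'=\zeta_i$ otherwise. The three lines $p_i+\mathbb C\xi_i'$ must be concurrent, which requires

$$
\det\big[\,1,\ \ \zeta_i'^2,\ \ p_i^+-\zeta_i'^2p_i^-\,\big]_{i=1,2,3}=0.\tag{15}
$$

This is a polynomial equation in $\kappa$. It holds only if the lines are concurrent or all parallel. We check that it is not an identity.

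For general $s$, the point $a$ lies on no side line of the triangle, so the $\zeta_i^2$ are distinct. Relabel so that $I$ is $\{1\}$, $\{1,2\}$ or $\{1,2,3\}$, and choose $\kappa$ so that the first line is $p_1p_2$.

- If $I=\{1\}$, the second and third lines meet only at $a$, which is not on the first.
- If $I=\{1,2\}$, the first two lines meet only at $p_2$. The third line is $p_3a$, which misses $p_2$.
- If $I=\{1,2,3\}$, the first two lines again meet only at $p_2$. The third passes through $p_2$ only if $\zeta_3'^2/\zeta_1'^2=\zeta_1^2/\zeta_3^2$ takes one value fixed by the triangle. This fails for general $s$, since the angle under which $p_1p_3$ is seen from $a$ varies.

Thus (15) has finitely many roots, which proves the claim.

Each exceptional $s'\ne s$ has $M\ne0$, and so confines $\lambda$ to a plane. The part of $\mathcal Y$ with rank at most one therefore does not dominate $S\times\mathbb C^3$ under the projection to $(s,\lambda)$. Every component of $\mathcal Y$ does dominate it, because this projection is a covering of a dense open subset. Hence the rank-two part is dense, and $\mathcal Y$ is irreducible.

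**Step 4: no expression by radicals.** A doubly transitive group is primitive, and a finite solvable primitive group has prime-power degree [17]. Since $12$ is not a prime power, the Galois group of $\Theta$ is not solvable.

Suppose that $\tau_{\max}$ had an expression of the stated kind. After shrinking $\Omega$ finitely many times, every intermediate quantity in the expression is analytic, and is either identically zero or of constant sign. All absolute values, minima, maxima and sign tests are then resolved. Hence $\Theta$ lies in a radical extension of $\mathbb C(\lambda,v)$, and its Galois group is solvable, a contradiction. $\Box$
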